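# Interest Aggregation Can Cause Congestion Collapse at Arbitrarily Low Load in FCFS Named Data Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routers in Named Data Networking (NDN) merge pending Interests for the same data. Since merging only removes transmissions, it is natural to design for the unmerged demand, as the Virtual Interest Packet (VIP) framework does. We prove that this is not conservative. For every ρ > 0, we construct a network with prescribed single-path forwarding, first-come-first-served (FCFS) Data queues, equal packet sizes and independent Poisson requests, in which every link has offered load at most ρ. Without aggregation or caching, its mean delay is bounded independently of the catalog size K. With aggregation, its long-run mean delay is Θ(K), the largest possible order. This holds from an empty start, and under every causal on-path caching policy whose caches hold at most a sufficiently small constant fraction of the catalog. We also give a local remedy. With fixed forwarding trees, Poisson requests and offered loads below one, transmitting Data Packets in the order of their Interests keeps the mean delay bounded independently of K.

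## I. Introduction

A consumer in NDN obtains content by sending an Interest Packet, and a Data Packet returns along the reverse path [1]. Each router records its unanswered Interests in a Pending Interest Table (PIT). A further Interest for the same data joins the existing entry and travels no farther, so one transmission may answer many requests.

Aggregation makes the traffic on a link depend on delays elsewhere. The VIP framework of Yeh et al. [2] avoids this difficulty with a virtual plane that counts every request. Yeh et al. prove throughput optimality there, and note that it carries over to the actual plane if Interests are not suppressed. This leaves a basic question. *If the network can easily carry the unsuppressed demand, must it perform well when suppression is switched on?*

The question is one of delay. With K objects, no link ever holds more than K Data Packets, so the actual plane is stable at every load. Overload shows itself as delay proportional to K.

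We show that under FCFS the answer is no, and that no fixed factor of spare bandwidth repairs it. At any prescribed offered load, there is a network in which aggregation raises the mean delay from O(1) to Θ(K). Sufficiently small caches, even of size linear in K, do not help under any causal on-path policy. This includes LRU and the Stable Caching VIP algorithm of [2].

Two obstacles must be overcome. First, FCFS networks with Poisson arrivals and equal packets are stable at every load below one [3], so the damage must come from removing packets. Second, in a large catalog, independent requests almost never merge while queues are short. Aggregation therefore has to create the congestion that activates it. We construct a self-sustaining wave of congestion and prove that its lifetime is exponentially longer than the uncongested time needed to start it.

The example is a worst case. It has $2^{O(1/\rho)}$ links, its routes are not shortest paths, and its constants are extreme. The first collapse may take time exponential in K.

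Section II gives the model. Section III states the collapse theorem and constructs the network. Section IV gives the remedy. Proofs are in the appendices.

Later work on the VIP framework improves the virtual-plane algorithm [4] or scales the VIP counts to reflect suppression [5], with guarantees that again concern the virtual plane. The analyses of PITs in [6], [7] take link or download delays as given. Li and Ioannidis [8] merge queued responses to obtain stability at every load. Two anomalies related to ours are known: aggregation can conceal forwarding loops [9], and an additional cache hit can increase latency when hits are delayed [10]. Our example needs neither loops nor caches.

The closest results concern FCFS instability. Bramson [11], [12] proved instability with Poisson arrivals, even at arbitrarily low load, using service times that differ between classes at a station. Andrews et al. [13] and Bhattacharjee, Goel and Lotker [14] use equal packets and adversarial arrivals, the latter at arbitrarily low rates. From these works we take the idea of delaying a stream at successive queues so that one burst produces another. Here there is no adversary, and each link has a single service time. Comparing the exponential costs of entering and leaving a regime is a standard idea in metastability [15]. Our remedy adapts the longest-in-system argument of [13].

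## II. Network Model

The network is a directed graph with N nodes. There are K objects, each consisting of one Data Packet. Link e transmits one Data Packet at a time, without preemption, in constant time $\tau_e$. Interests travel in the opposite direction and take no time. There are no losses or timeouts.

Object k has a source and a fixed forwarding tree directed away from that source. Requests for k arrive at node n of this tree as a Poisson process of rate $\lambda_n^k$. These processes are independent, and the network starts empty.

A node that receives a request or Interest for k answers at once if it is the source or has k in its cache. Otherwise it records the requester in its PIT entry for k. If it had to create the entry, it also sends an Interest to its parent. When the Data Packet arrives, the node satisfies its local requests, queues a copy on each link listed in the entry, and deletes the entry.

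A *causal on-path caching policy* may store an object at a node when its Data Packet arrives there, and may evict it at any time. Its decisions may use the entire past of the network and independent randomness.

Two facts follow from these rules.

- **(P1)** A link holds at most one packet of each object.
- **(P2)** Each Interest on a given link is caused by a distinct request, which stays unsatisfied until the answer has crossed that link. Each unsatisfied request waits for one packet on its path, which approaches it hop by hop.

The *offered load* of link e is $\tau_e\sum\lambda_n^k$, summed over the pairs (n,k) whose path contains e. It gives no credit for aggregation or caching. If all offered loads are at most ρ, the rates $\lambda_n^k/\rho$ lie in the VIP stability region of [2], as the flows along the trees show.

Let U(t) be the number of unsatisfied requests and $\lambda_{\rm tot}$ the total request rate. In accordance with Little's law, the upper and lower *mean delays* $\overline D$ and $\underline D$ are the upper and lower limits of
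$$\frac1{\lambda_{\rm tot}\,t}\int_0^t \mathbb E\,U(s)\,ds .$$

The *plain network* has the same links, routes and requests, but no aggregation and no caches. Each request draws its own packet from the source.

## III. Congestion Collapse in the Actual Plane

### A. Main Result

In this section, every link transmits Data Packets in the order in which they join it.

**Theorem 1 (Collapse at Low Load).** *For every ρ ∈ (0,1), there are a network with $2^{O(1/\rho)}$ links and positive constants c, C, $K_0$ with the following property. For every sufficiently large multiple K of $K_0$, there are forwarding trees and request rates for K objects, with offered loads independent of K and at most ρ, such that:*

*(a) The plain network has $\overline D\le C$.*

*(b) With aggregation, under any causal on-path caching policy with at most cK objects per cache (possibly none),*
$$cK\le \underline D\le\overline D\le CK,\qquad \limsup_{t\to\infty}\frac1t\int_0^t\Pr[U(s)<cK]\,ds\le e^{-cK}.$$

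*Proof.* See Appendices A–C. ∎

By (P2), each link is idle for at least a fraction 1−ρ of the time. The delay comes entirely from synchronization.

If the allowed link sets of [2] are our trees, the actual-plane forwarding rule of [2] follows them. Part (b) then applies to the Stable Caching VIP algorithm with FCFS Data queues and such caches. This does not contradict the theorems of [2], which concern unsuppressed demand.

### B. The Network

Choose an integer ℓ = O(1/ρ) that is at least 120/ρ and exceeds a large absolute constant. Put
$$a_0=\tfrac32,\quad s_0=1,\quad o_0=\tfrac14;\qquad a_j=16^j,\quad s_j=\tfrac14a_j,\quad o_j=s_j+\tfrac14\quad(1\le j\le\ell),$$
$$Y=2a_\ell,\qquad P=(\ell+2)Y+4,\qquad \lambda=8/P,\qquad \beta=P^8,\qquad B=\beta^2 .$$
Let M be a multiple of B. Only M grows with the catalog.

**Lanes.** There are P *stages*, indexed modulo P. Each has B clock lanes and B ladder lanes, indexed modulo B. All lanes are node-disjoint. A *clock lane* is one link with transmission time 1. A *ladder lane* is a path whose successive links, of *levels* 0,…,ℓ, have transmission times $a_0,\dots,a_\ell$.

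**Objects.** Each stage has M *shared* objects, divided into B equal *groups*. Each group has a private node, its *hub*. A shared object is requested at rate λ/M at the end of each of the 2B lanes of its stage, and at rate Bλ/M at its hub.

Each lane also has 2M/β *local* objects. Their source is the start of the lane, and each is requested at its end at rate λ/M. Thus K = P(1+4β)M.

**Routes.** Let $j_1,\dots,j_h$ be the following list of levels:

- one entry equal to 1;
- then Y zeros;
- then $Y/s_j$ copies of j, for j = 1,…,ℓ in turn;
- then Y more zeros.

We have $\sum_i s_{j_i}=P$, and so h ≤ P. Define
$$x_0=-P-\tfrac34,\qquad x_i=x_{i-1}+s_{j_i},\qquad d_i=x_{i-1}-o_{j_i}.$$
The $d_i$ are integers, and
$$x_h=-\tfrac34,\qquad d_1=-P-5,\qquad -P+3\le d_i\le-2\quad(i\ge2).\tag{1}$$

For group b of stage φ, let $e_i$ be the level-$j_i$ link of ladder lane b+i of stage $\varphi+d_i$. The group's source is the tail of $e_1$. Its *trunk* passes through $e_1,\dots,e_h$, then through clock lane b of stage φ−1, and ends at its hub. From the hub, the tree branches into all 2B lanes of stage φ.

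Consecutive pieces are joined by *connectors*. A connector is a private path of two links, each with transmission time 1/2. The trunk uses distinct lanes and, by (1), avoids its own stage. The route is therefore a tree. Reverse links carry only Interests.

### C. The Mechanism

The following description is informal and is not used in the proofs.

Suppose that the trunk packets of a stage are held up. Requests accumulate in the PITs and put no further traffic on the trunks. On release, each trunk carries at most M/B packets, while each lane receives a burst of order M. The burst blocks the links of a ladder in turn, for geometrically increasing times.

The stages release their bursts in cyclic order. The offsets $d_i$ make each link of a trunk become blocked before the preceding link clears. A trunk packet is therefore held for a full cycle. The clock lanes keep the groups synchronized.

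Each ladder level supplies Y steps of delay at offered load O(λY). The ℓ levels together supply about P steps, so the cycle has gain λP = 8 at load O(1/ℓ).

The wave can grow from bursts of order M/β, which a fluctuation of probability $e^{-O(P\beta\log P)M}$ can supply. Stopping the grown wave requires simultaneous fluctuations in many of the $B=\beta^2$ lanes, or among many objects. That is far less likely.

## IV. Oldest-Interest-First Scheduling

The collapse can be prevented with information that a PIT already has.

**Algorithm 1.** Stamp each Data Packet queued on a link with the time at which the corresponding Interest crossed that link. Whenever the link is free, transmit the waiting packet with the earliest stamp.

This rule is local and work conserving, and it needs no clock synchronization.

**Theorem 2 (Catalog-Independent Delay).** *In the model of Section II, suppose that all offered loads are at most ρ < 1. Under Algorithm 1 and any causal on-path caching policy, $\overline D$ is bounded by a constant that depends only on the graph, the transmission times and ρ.*

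*Proof.* See Appendix D. ∎

## V. Conclusion

With fixed forwarding trees and Poisson requests, whether the unsuppressed load certifies bounded delay depends on the order of Data transmissions. Under Algorithm 1, every load below one gives delay bounded independently of K. Under FCFS, no positive load threshold does so for all networks. We have not determined the smallest network that collapses at a given load, or the effect of large caches or adaptive forwarding.

## Appendix A: Offered Loads and Proof of Theorem 1(a)

Each group is requested at total rate 3λ, and each lane end generates requests at rate at most 2λ. A level-j link lies on one trunk for each occurrence of j in the list. Its offered load is therefore at most $\frac32(2+6Y)\lambda$ if j = 0, and at most $a_j(5+3Y/s_j)\lambda$ otherwise. Clock and connector links have load at most 5λ. All of these are at most
$$15\lambda Y\le120/\ell\le\rho .$$

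We use the following published result. Consider an open network of FCFS single-server stations with finitely many fixed routes, Poisson arrivals, one constant service time per station, and all loads below one. Its fluid model is stable [3], and hence its time-averaged expected number of customers is bounded [16].

The plain network is of this kind. Object names play no role in it, and the arrival rate on each route does not depend on M. This proves (a).

Since $a_j\le4s_j$, the transmission times along any route sum to at most 7P. By (P1), every delay with aggregation is at most 7PK. This is the upper bound in (b).

## Appendix B: The Wave

This appendix is deterministic. Inequalities involving only the fixed parameters hold because ℓ is large. After ℓ is fixed, M is taken large.

### 1) Units and crude bounds

From now on, one time unit is M original units. The *volume* of a set of packets or objects is its size divided by M. Link e transmits volume y in time $\tau_ey$. The request rates per object become λ at a lane end and Bλ at a hub. Put
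$$\varepsilon=\tfrac1{2000},\qquad w=20\varepsilon,\qquad \eta=P^{-3},\qquad \delta=\frac{e^{-32}}{16\beta},\qquad F(x)=1-e^{-\lambda x}.$$
Assume that all caches together hold volume at most χ ≤ ηδ/10. The constant χ is fixed in Appendix C.

By (P1), a lane link holds volume at most 1+2/β+P/B ≤ 1.01, and a connector delays a packet by at most 1/B. Also $\sum_{i<j}a_i\le\frac3{32}a_j$ for j ≥ 1. Hence, in every state,
$$\text{time in a trunk}\le5P,\qquad \text{time from hub to lane end}\le1.12a_\ell\le P.\tag{2}$$

A trunk holds one packet of an object while the hub has a PIT entry for it, and none otherwise. On reaching the hub, this packet is copied to the lanes whose Interests reached the hub during its flight. A trunk packet created at the source is said to be *launched*. A *hit* is a request for a shared object that is in some cache at that moment.

### 2) The clock

Fix a time $t_0$. We construct times $T_\varphi$ for integers φ ≥ −3P. *Round* φ belongs to stage φ mod P. Start with
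$$T_\varphi=t_0+(\varphi+3P)\delta\qquad(-3P\le\varphi\le-2P).$$
For φ ≥ −2P, define
$$J_\varphi=T_\varphi-T_{\varphi-P},\qquad v_\varphi=F(J_\varphi),\qquad u_\varphi=\min(1,\lambda J_\varphi).$$
Then $0.63u_\varphi\le v_\varphi\le u_\varphi$. For φ < −2P, put $u_\varphi=\delta$.

For −2P ≤ φ < 0, set $T_{\varphi+1}=T_\varphi+v_\varphi$. Later times will be constructed so that
$$0.99v_\varphi\le T_{\varphi+1}-T_\varphi\le1.01v_\varphi .\tag{3}$$
Write T(x) for the linear interpolation of these times. If $T_\theta$ is the last time constructed, continue it with slope $v_\theta$.

**Lemma 1.** *As long as (3) holds:*

*(i) $u_\varphi$ is nondecreasing, and $u_\varphi\ge\min(1,4u_{\varphi-P})$ for φ ≥ −2P.*

*(ii) If $u_\varphi<1$, then $T_\varphi\le t_0+3P$. Moreover $v_\varphi\ge\delta/2$, and $u_\varphi\le1/(2\beta)$ for φ ≤ 0.*

*(iii) If |φ−ψ| ≤ Y+1, then $|v_\varphi/v_\psi-1|\le\varepsilon$. Consequently,*
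$$0.98\,xv_\psi\le T(\psi+x)-T_\psi\le1.02\,xv_\psi\qquad(0\le x\le Y).\tag{4}$$

*Proof.* Every step $T_{\varphi+1}-T_\varphi$ lies in $[u_\varphi/2,\,2u_\varphi]$. Suppose that u is nondecreasing through φ−1. Then $\lambda J_\varphi\ge\lambda Pu_{\varphi-P}/2=4u_{\varphi-P}$.

For monotonicity, note first that $u_{-2P}=8\delta$. Let φ > −2P. If $u_{\varphi-P}\ge1/4$, then $u_\varphi=1$. Otherwise $u_{\varphi-1}\ge4u_{\varphi-1-P}$, so step φ−1 is at least as long as step φ−1−P. Thus $J_\varphi\ge J_{\varphi-1}$, which proves (i).

If $u_\varphi<1$, part (i) gives $T_\varphi-t_0\le2P\sum_{r\ge0}4^{-r}\le3P$. Also $|J_{\varphi+1}-J_\varphi|\le2u_\varphi\le2\lambda J_\varphi$. Hence $u_\varphi\le8\delta(1+2\lambda)^{2P}\le1/(2\beta)$ for φ ≤ 0. The bound $v_\varphi\ge\delta/2$ follows from (i).

By concavity of F, each step multiplies v by a factor in [1−2λ, 1+2λ]. Since λY ≤ 8/ℓ, part (iii) follows. ∎

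### 3) Starting the wave

Call the network *quiet* when U ≤ δM/8. Suppose that it is quiet at $t_0$. The *start-up event* $\mathcal S$ prescribes the following requests.

- For 0 ≤ φ < P, no shared object of stage φ is requested between $t_0$ and the stage's *start time* T(φ−P−3/4).
- For −2P ≤ φ < 0, on each lane of stage φ, a specified set of $\lceil(1+\varepsilon)v_\varphi M\rceil$ local objects is requested once each during $[T_\varphi,T_\varphi+\varepsilon v_\varphi]$. The two sets on a lane are disjoint, which Lemma 1(ii) permits.
- No other local request occurs in $[t_0,t_0+4P]$.

On $\mathcal S$, fact (P2) and the route bound 7P show that all queues and PITs are empty by time $t_0+7P\delta/8\le T_{-2P-1}$. Below we consider only packets and hits after that time.

For φ < 0, *burst* φ consists of the packets for the specified objects that are in no cache when requested. The other specified objects were already cached when the queues emptied, so their total volume is at most χ. The burst thus has volume in $[v_\varphi,(1+2\varepsilon)v_\varphi]$ on each lane.

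### 4) Later rounds

For φ ≥ 0, define
$$I_\varphi^-=[T(\varphi-P+Y),\,T(\varphi-6)],\qquad I_\varphi^+=[T(\varphi-P-\tfrac34),\,T_\varphi+wv_\varphi].$$
Every earlier step has length at most $2\lambda J_\varphi$. Both interval lengths are therefore within $2\lambda(Y+6)J_\varphi\le\varepsilon J_\varphi$ of $J_\varphi$, and so
$$\big|F(|I^\pm_\varphi|)-v_\varphi\big|\le\varepsilon v_\varphi.\tag{5}$$

For a lane of stage φ, let $y_b(I)$ be the volume of objects of group b requested at its end during I. The lane is *regular in round* φ if
$$\sum_b|y_b(I)-v_\varphi/B|\le2\varepsilon v_\varphi\quad\text{for both }I=I^\pm_\varphi.\tag{6}$$
In negative rounds, every lane counts as regular. A trunk of stage φ is *regular in round* φ if the lane of each $e_i$ is regular in round $\varphi+d_i$, and its clock lane is regular in round φ−1.

The *launch window* of round φ is [T(φ−P−3/4), T(φ−6)]. Its *transition* is (T(φ−6), T(φ−3/4)).

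An object of stage φ is *on time* in round φ if its trunk is regular in that round and a packet of the object is launched in the launch window. *Burst* φ consists of the lane copies of these packets. A packet at a lane link is *stray* if it belongs to no burst. In particular, trunk packets are stray.

The *exceptional set* $\mathcal E_\theta$ consists of the shared objects for which at least one of the following holds.

- The object is not on time in some round φ of its stage with 0 ≤ φ ≤ θ and $T_\varphi\ge T_\theta-8P$.
- Its trunk uses a lane that is irregular in one of the rounds θ−P−5,…,θ−1.
- It has a hit in $[T_\theta-8P,\,T_\theta+1]$.

Finally, for a measure μ on $[T_\varphi,T_\varphi+wv_\varphi]$, put
$$X(\mu)=\sup_{s\le T_\varphi+wv_\varphi}\big(s+\mu[s,\infty)\big).$$
The value X of burst φ on a lane is obtained by letting μ record the times at which its volume enters the lane.

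**Lemma 2 (Persistence).** *Suppose that the network is quiet at $t_0$ and that $\mathcal S$ occurs. The construction continues through the rounds θ = −2P, −2P+1,… for as long as each satisfies:*

- **(N1)** *$\mathcal E_\theta$ has volume at most $\eta v_\theta$.*
- **(N2)** *If $u_\theta<1$, all lanes of stage θ are regular in round θ.*

*Each such round has the following properties.*

- **(W1)** *Inequality (3) holds for θ, and burst θ enters its lanes during $[T_\theta,T_\theta+wv_\theta]$.*
- **(W2)** *On a lane regular in round θ, the burst has volume within $5\varepsilon v_\theta$ of $v_\theta$, and $T_{\theta+1}\le X\le T_{\theta+1}+11\varepsilon v_\theta$.*
- **(W3)** *During $[T_{\theta-1},T_\theta)$, each lane link holds stray volume at most $3\eta v_\theta$.*
- **(W4)** *Let θ ≥ 0, and let a trunk of stage θ be regular in round θ. A packet in it at time T(θ−6) reaches the hub by $T_\theta+wv_\theta$. A packet launched in the launch window does not reach the hub before $T_\theta$.*

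*Proof.* We use induction on θ. Write $v=v_\theta$ and $T^+=T(\theta+\frac14)=T_\theta+v/4$.

*Step 1: ladders.* Consider a ladder that is regular in round ψ < θ and that all earlier bursts have left by $T_\psi$. During $[T_\psi,T(\psi+Y)]$, as long as the stray bound holds, each of its links holds volume at most $1.01v_\psi$. Summing sojourn times and using (4) gives the following.

- The burst joins level 0 before T(ψ+1/4). It leaves that level by $T_\psi+1.53v_\psi<T(\psi+7/4)$.
- For j ≥ 1, it joins level j by $T_\psi+0.1a_jv_\psi<T(\psi+s_j)$. It leaves that level by $T_\psi+1.11a_jv_\psi<T(\psi+5s_j)$.

We deduce that
$$\text{every burst }\psi\le\theta-P\text{ has left all its lanes by }T(\psi+Y).\tag{7}$$
If $u_\psi=1$, this follows from (2), since $T(\psi+Y)-T_\psi\ge1.23a_\ell$. If $u_\psi<1$, the lanes are regular by (N2), and the bounds above apply by induction on ψ. A clock lane clears sooner than a ladder. In particular, the condition on earlier bursts holds for every ψ < θ.

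Level j cannot finish the burst before $T_\psi+0.99a_jv_\psi$, which exceeds $T(\psi+o_j+s_j)$. FCFS therefore gives the following on a ladder regular in round ψ, whenever $\psi+o_j\le\theta-3/4$:
$$\text{a packet joining level }j\text{ at or after }T(\psi+o_j)\text{ leaves after }T(\psi+o_j+s_j).\tag{8}$$
This uses the stray bound only before $T_{\theta-1}$, where it is already known.

*Step 2: few packets are stray.* Let θ ≤ φ ≤ θ+P with φ ≥ 0. Consider a packet of stage φ launched at or after $T(\varphi+x_0)$. Suppose that each $e_i$ with $\varphi+x_{i-1}\le\theta-3/4$ lies on a lane regular in round $\varphi+d_i$. Applying (8) successively, the packet leaves each such $e_i$ after $T(\varphi+x_i)$.

If φ > θ, it cannot reach the hub by $T^+$. If φ = θ, it joins its clock link after T(θ−3/4), behind all of burst θ−1. If that lane is regular, the packet leaves it after that burst's value $X\ge T_\theta$. This proves the second assertion of (W4).

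Now let $k\notin\mathcal E_\theta$. Consider a hub arrival of k in $[T_\theta-3P,T^+]$, and assume that it precedes $T_\theta$ if k belongs to stage θ. We claim that
$$\text{this arrival produces packets of a burst earlier than }\theta.\tag{9}$$

By (2), the packet was created at a time $t\ge T_\theta-8P$. Since k had no hit then, it was launched. Let φ ≤ θ+P be the last round of k's stage with $T(\varphi-P-3/4)\le t$. The start times ensure that φ exists and is nonnegative.

The argument just given excludes φ ≥ θ. Hence t < T(φ−3/4), and k is on time in round φ. By (W4), a packet launched in that round's launch window occupies the trunk until $T_\varphi$. It is thus the only packet of k launched in [T(φ−P−3/4), T(φ−3/4)). This proves (9).

By (2) and (9), the strays at a lane link during $[T_{\theta-1},T^+]$ are trunk packets, packets of objects in $\mathcal E_\theta$, or local packets. For lanes of stage θ, we assert this only before $T_\theta$.

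Trunk packets have volume at most P/B ≤ ηv, and exceptional packets at most ηv. Stray local packets have volume at most χ if $u_\theta<1$, by $\mathcal S$ and Lemma 1(ii), and at most 2/β otherwise. In both cases this is at most ηv. This proves (W3), and extends it through $T^+$ outside stage θ.

For θ < 0, properties (W1) and (W2) follow directly from $\mathcal S$. Assume from now on that θ ≥ 0. Put ζ = 4ηv. This bounds the stray volume per lane link outside stage θ during $[T(\theta-6),T^+]$.

*Step 3: each group is released at almost one instant.* Let G be the set of groups of stage θ whose trunks are regular in round θ. For b ∈ G, let $\sigma_b$ be the value X of burst θ−1 on the group's clock lane. By (W2),
$$T_\theta\le\sigma_b\le T_\theta+12\varepsilon v .$$

Take a packet that is in this trunk at time T(θ−6). At that time $e_1$ holds only strays, because burst θ−P−5 has left and burst θ−5 has not begun. The packet is therefore past $e_1$ within time 16ζ.

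For i ≥ 2, the latest burst on $e_i$ is $\theta+d_i$, by (1). By Step 1, it has left $e_i$ by T(θ−1/4). At level 0 this follows from $d_i+7/4\le-1/4$. At level j ≥ 1 it follows from
$$d_i+5s_j\le x_i+3s_j\le-\tfrac34-Y+3s_j<-\tfrac14 .$$
From then until $T^+$, these links hold only strays. The packet thus reaches its clock link by
$$T(\theta-\tfrac14)+P(a_\ell\zeta+1/B)<T_\theta .$$

On the clock link, let Q(t) be the unfinished work of burst θ−1, and let μ be its entry measure. Put $t_1=T_{\theta-1}+wv_{\theta-1}$ and $\kappa=\varepsilon v_{\theta-1}/10$. Since $Q(t_1)>\kappa$, there is a maximal interval $[t',t_1]$ on which Q ≥ κ, and Q(t′−) ≤ κ.

Divide this interval into at most 200 pieces of length at most κ. During each piece, FCFS serves only packets present at its beginning. At most ζ of the piece is therefore spent on strays. It follows that
$$Q(t_1)\le\kappa+\mu[t',\infty)-(t_1-t')+200\zeta\le\sigma_b-t_1+\kappa+200\zeta .$$
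The burst leaves by $\sigma_b+\kappa+201\zeta$, and our packet leaves at most ζ later.

After two more connectors, its copies enter the lanes by $\sigma_b+\varepsilon v\le T_\theta+wv$. This completes (W4). Together with Step 2, it shows that the burst packets of group b enter every lane during $[\sigma_b,\sigma_b+\varepsilon v]$.

*Step 4: the new burst.* Fix a lane regular in round θ. Let $z_b$ be its burst volume from group b. A burst packet answers a request made while its trunk packet was in flight. Hence $z_b\le y_b(I_\theta^+)$.

Conversely, suppose that $k\notin\mathcal E_\theta$ is requested at this lane during $I_\theta^-$. By (2), (7) and (9), no packet of k is then between the hub and the lane end. There is no hit, so the request waits at the hub. By (9), the next hub arrival is not before $T_\theta$, so it is the on-time packet of round θ. Thus k contributes to the burst on this lane.

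Using (6) and (N1), we obtain
$$\sum_b|z_b-v/B|\le4\varepsilon v+\eta v\le5\varepsilon v.\tag{10}$$

Let $\mu^*$ place mass v/B at $\sigma_b$ for each b ∈ G, and define
$$T_{\theta+1}=X(\mu^*)-5\varepsilon v .$$
This does not depend on the lane. By (N1), |G| ≥ (1−η)B. Hence $X(\mu^*)-T_\theta$ lies between (1−η)v and (1+12ε)v, which gives (3) and completes (W1).

The lane's entry measure is obtained from $\mu^*$ by changing masses as in (10), and then delaying them by at most εv. The first operation changes X by at most 5εv. The second increases it by an amount between 0 and εv. This gives (W2). ∎

We also need a criterion for being on time, which allows exceptional objects to rejoin the wave.

**Lemma 3 (Resynchronization).** *Suppose that the construction has reached $T_\varphi$, with φ ≥ 0. Let k be an object of stage φ with a trunk regular in round φ, a hub request in $I^-_\varphi$, and no hit in $[T(\varphi-P-6),T_\varphi]$. Then k is on time in round φ in each of these cases:*

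*(i) φ < P.*

*(ii) k is on time in round φ−P.*

*(iii) Its trunk is regular in round φ−P, and k has no request during that round's transition.*

*Proof.* At the hub request, a trunk packet of k is in flight or is launched. It suffices to show that this packet was launched no earlier than T(φ−P−3/4). In case (i), that is the start time.

Otherwise, by (W4), any packet created by T(φ−P−6) has reached the hub before $I^-_\varphi$ begins. No packet is created in the transition of round φ−P, since the trunk is occupied in case (ii) and there is no request in case (iii). The absence of hits ensures that the packet comes from the source. ∎

## Appendix C: Proof of Theorem 1(b)

Condition on any history that is quiet at $t_0$. All estimates are uniform over this history and over the caching policy.

### 1) The probability of start-up

The shared objects have total request rate 24BM. Their prescribed silence lasts at most $T_0-t_0\le3P/\beta$, so it has probability at least $e^{-72P\beta M}$.

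There are 4PβM local objects. Each independently behaves as prescribed with probability at least $e^{-32}\lambda\varepsilon\delta/2$. Hence
$$\Pr[\mathcal S]\ge e^{-O(P^9\log P)M}\ge e^{-P^{10}M}.\tag{11}$$

Given $\mathcal S$, the shared requests after their start times remain independent Poisson processes. For the interval estimates below, extend them backward by independent copies. All intervals $I_\varphi^\pm$ and all transitions lie after the relevant start time, so the extension does not affect them.

We next show that, with conditional probability tending to one as M → ∞, conditions (N1) and (N2) hold whenever $T_\theta\le t_0+e^{P^{11}M}$. Since the $T_\varphi$ are random, we use events that cover all their possible positions.

For a lane, put
$$\Delta(I)=\sum_b\big|y_b(I)-F(|I|)/B\big|.$$
Hoeffding's inequality, applied to each choice of B signs, gives
$$\Pr[\Delta(I)>x]\le2^Be^{-2x^2M}.\tag{12}$$
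If I′ ⊆ I ⊆ I″, monotonicity gives
$$\Delta(I)\le\Delta(I')+\Delta(I'')+\lambda(|I''|-|I'|).\tag{13}$$

Set
$$R=2\lceil Be^{21\lambda B}\rceil,\qquad H=2P(R+7).$$
Because caching is causal, hits have intensity at most 3BλχM. Their number in a fixed interval of length H+2 is dominated by a Poisson variable of mean 3Bλχ(H+2)M. Fix χ > 0, independently of M, so small that
$$\Pr[\text{such an interval has more than }\eta\delta M/10\text{ hits}]\le e^{-2P^{11}M}.\tag{14}$$

### 2) Rounds with $u_\theta<1$

The intervals relevant to these rounds lie in $[t_0,t_0+4P]$. Apply (12) on a sufficiently fine fixed grid, and then (13). With probability tending to one, Δ(I) ≤ εδ/2 for every lane and every subinterval I. By (5), this gives (N2).

In these rounds $|I^-_\varphi|\ge\delta/(2\lambda)$, so $I^-_\varphi$ contains a cell of the grid of mesh δ/(4λ). There are at most 129/δ cells. An object has no hub request in a given cell with probability $e^{-B\delta/4}$, and
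$$P\,(129/\delta)\,e^{-B\delta/4}\le\eta\delta/20 .$$
By the law of large numbers, with probability tending to one, the objects that miss some cell have volume at most ηδ/10.

By (14), the same bound holds for objects with a hit. Lemma 3(i) and (ii) show that all remaining objects are on time in all these rounds. This gives (N1).

### 3) Rounds with $u_\theta=1$

For an integer n ≥ 0, consider the window $[t_0+n-H,\ t_0+n+2]$. Grids are anchored at $t_0$. Each of the following events fails with probability $O(e^{-2P^{11}M})$, where the implied constant does not depend on M or n.

*(A) At most ηB/(10P) lanes have Δ(I) > ε/8 for some interval I in the window with integer grid endpoints.*

Different lanes have independent requests. By (12), the failure probability is $O(\exp(-\varepsilon^2P^{12}M/320))$.

*(B) The objects that lack a hub request in some cell of the window's grid of mesh 1/(4λ) have volume at most η/10.*

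There are at most 100R cells. Each object independently has this defect with probability at most $100Re^{-B/4}\le e^{-B/8}$. The failure probability is therefore at most
$$2^{PM}e^{-\eta BM/80}\le e^{-2P^{11}M}.\tag{15}$$

*(C) However one chooses, for each stage, R/2 disjoint intervals of length 7 with integer grid endpoints in the window, the objects requested in every interval chosen for their stage have total volume at most η/10.*

For one choice, each object independently has this property with probability
$$(1-e^{-21\lambda B})^{R/2}\le e^{-B}.$$
Thus (15) applies. The number of choices does not depend on M.

*(D) The objects with a hit in the window, after $t_0$, have volume at most η/10.*

This follows from (14).

By a union bound, with probability tending to one, (A)–(D) hold for all $n\le e^{P^{11}M}+1$. Assume this and the events of part 2. Suppose that the construction has reached $T_\theta\le t_0+e^{P^{11}M}$ with $u_\theta=1$, and take $n=\lceil T_\theta-t_0\rceil$.

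For each stage, consider its rounds that appear in the first condition defining $\mathcal E_\theta$, together with its R preceding rounds, omitting negative ones. By the choice of H, the window contains all intervals needed for these rounds, for the regularity of their trunks, and for the other two conditions defining $\mathcal E_\theta$.

Discard the following objects.

1. *Objects whose trunk uses a lane counted in (A).* A lane lies on at most P trunks, so their volume is at most η/10. By (5) and (13), every other lane is regular in the relevant rounds with u = 1. Part 2 covers rounds with u < 1.
2. *Objects counted in (B) or (D), and those that missed a cell in part 2.* Their volume is at most 3η/10.
3. *For each stage with all R preceding rounds present, the objects requested in each of the last R/2 of their transitions.* By Lemma 1(i), a stage has at most $1+\log_4(1/\delta)\le R/2$ rounds with u < 1. These transitions therefore belong to rounds with J ≥ 1/λ = P/8. Each has length below 6, so they lie in disjoint grid intervals of length 7. By (C), the discarded volume is at most η/10.

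Each remaining object is on time in the first nonnegative round of its stage, by Lemma 3(i), or in the round after one of those transitions, by Lemma 3(iii). It then stays on time by Lemma 3(ii). It is therefore not in $\mathcal E_\theta$.

Thus $\mathcal E_\theta$ has volume at most $\eta/2\le\eta v_\theta$. This proves (N1), and Lemma 2 continues the construction.

### 4) The long-run backlog

While (N1) holds, some ladder of stage θ−1 is regular in round θ−1. Otherwise $\mathcal E_\theta$ would contain every shared object of stage θ+4.

On that ladder, burst θ−1 has volume at least $0.99v_{\theta-1}$ and has entered by $T_\theta$. The last link has transmission time at least 16, so volume at least $v_{\theta-1}/2\ge\delta/4$ remains until $T_{\theta+1}$. By (P2), the network is not quiet during $[T_\theta,T_{\theta+1}]$.

Put $L=e^{P^{11}M}$ and $p=\frac12e^{-P^{10}M}$. Let $\mathcal G_s$ be the event that the network is quiet at time s and at no time in [s+4P, s+L]. For large M, we have shown that
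$$\Pr[\mathcal G_s]\ge p\,\Pr[\text{quiet at }s]\qquad\text{for every }s .$$

On any sample path, two times at which $\mathcal G_s$ occurs differ by less than 4P or by more than L. Such times have measure at most 4P in any interval of length L. Integrating gives
$$\limsup_{t\to\infty}\frac1t\int_0^t\Pr[\text{quiet at }s]\,ds\le\frac{4P}{pL}=8P\,e^{-(P^{11}-P^{10})M}.$$

At all other times, U > δM/8. The ratio K/M is constant, and so is $\lambda_{\rm tot}$ in the original time units. Choose c small enough, in particular so that NcK ≤ χM. This proves the remaining assertions of Theorem 1(b). ∎

## Appendix D: Proof of Theorem 2

We return to the original time units. Put
$$\tau^*=\max_e\tau_e,\qquad \rho'=(1+\rho)/2,\qquad \gamma=(1-\rho')^N .$$
Let $A_e(I)$ be $\tau_e$ times the number of requests made during I whose path contains e. Define
$$Z(s)=\tau^*+\max_e\,\sup_{y\ge0}\big(A_e([s-y,s])-\rho'y\big).$$

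Consider a request made at time s with delay d > 0. Let $d^*\ge d$ be the largest delay among the requests that are unsatisfied just after s. Every packet that carries the answer toward our request has stamp at most s.

Suppose that this answer joins link e at time s+x, or is already there with x = 0, and leaves at time s+x′. Apart from one transmission already in progress, the link meanwhile serves only packets with stamps at most s.

By (P2), these packets correspond to distinct requests that were made by time s and are unsatisfied at s+x. Such requests were made in $[s+x-d^*,s]$. Hence
$$x'\le x+\rho'(d^*-x)+Z(s).$$
Iterating over at most N links, as in [13], gives
$$d\le(1-\gamma)d^*+NZ(s).$$

If d > 2NZ(s)/γ, it follows that $d^*\ge(1+\gamma/2)d$. In that case, pass to the request with delay $d^*$, which was made in $[s-d^*,s]$, and repeat.

Only finitely many requests precede s, so the process stops, at a request made at some time s′. The delays along the way grow geometrically. Therefore
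$$d\le\frac{2N}{\gamma}Z(s'),\qquad 0\le s-s'\le\frac{6N}{\gamma^2}Z(s').\tag{16}$$

Each $A_e$ is a scaled Poisson process with mean rate at most ρ < ρ′. The Chernoff bound, summed over integer interval lengths, shows that the supremum of Z on a unit interval exceeds m with probability at most $C_1e^{-c_1m}$. The constants depend only on the graph, the transmission times and ρ. Conditioning on a request at s adds one point to the Poisson processes, which increases Z by at most $\tau^*$.

By (16), the event $m\le Z(s')<m+1$ requires Z to reach m within distance $6N(m+1)/\gamma^2$ of s. Its probability is $O((m+1)e^{-c_1m})$.

Summing over m bounds the expected delay of every request, uniformly in its arrival time, in K, and in the caching policy. The same bound holds for $\overline D$. ∎
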